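\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\ketbra}[2]{|#1\rangle\!\langle #2|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\E}{\operatorname{\mathbb E}}
\newcommand{\id}{\mathbb I}
\newcommand{\cH}{\mathcal H}
\newcommand{\cB}{\mathcal B}
\newcommand{\rP}{\mathrm P}
\newcommand{\rF}{\mathrm F}
\newcommand{\RSP}{\mathrm{RSP}}

\begin{document}

\title{\textbf{Communication Complexity of Remote State Preparation with Bound Entanglement}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
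In remote state preparation (RSP), a sender who knows a quantum state produces it at a receiver by means of classical messages and a shared state. The cost of this task is well understood when the parties may share any state they like. We study it when the shared state is \emph{bound entangled}, so that no EPR pairs can be distilled from it. Such states are known to be useless for teleportation.

We show that they can nevertheless reduce the cost of preparing \emph{mixed} states exponentially. For every fixed error below~$1$ and all large~$n$, we construct a family of states on at most~$n$ qubits, indexed by $n$-bit strings, and a shared state with positive partial transpose. With this shared state, $O(\log n)$ bits suffice to prepare any member of the family exactly. With shared randomness instead, $n^{1/5}$ bits are needed to achieve the given error. For states of larger dimension the lower bound improves to~$n^{1-\delta}$, for any fixed~$\delta>0$.

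For \emph{pure} states we prove the opposite. Suppose that a set of pure states is prepared using bound entanglement, $c$ bits from the sender and any number of bits from the receiver, with worst-case error~$\epsilon$ in purified distance. Then it can be prepared with no shared state, $\lceil 4(c+1)/3\rceil$ bits and error~$6\epsilon$. At zero error, $c$ bits suffice.
\end{abstract}

\section{Introduction}

Teleportation~\cite{teleport} turns shared entanglement and classical bits into the ability to send quantum states, but not every entangled state will do. Horodecki, Horodecki, and Horodecki~\cite{HHH98} discovered entangled states from which local operations and classical communication (LOCC) cannot extract an EPR pair, however many copies are available. They also proved that these \emph{bound entangled} states teleport no better than separable ones~\cite{HHH99}. The reason is that teleportation applies to half of an EPR pair as well as to any other input, so a good teleportation protocol is itself a distillation protocol.

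This reasoning is not available for \emph{remote state preparation}, introduced by Lo~\cite{Lo}. Here Alice receives a label~$x$ from a set~$S$, and Bob is to output a state~$Q(x)$, where the function~$Q$ is known to both. No entanglement passes through the protocol. Indeed, none is needed, since Alice can send~$x$. The role of the shared state is to shorten her message, and we may ask which shared states do so.

Bennett, Hayden, Leung, Shor, and Winter~\cite{BHLSW} showed that maximal entanglement allows any pure state in dimension~$d$ to be prepared approximately with about~$\log d$ bits. They also showed that~$\Omega(d)$ bits are needed, at small error, if the Schmidt rank of the shared state is at most~$d/2$. Jain~\cite{Jain} studied arbitrary sets of states in the one-shot setting. Bab Hadiashar, Nayak, and Renner~\cite{BNR} then characterized their cost in terms of smooth max-relative entropy. These two works place no restriction on the shared state. Kundu and Lalonde~\cite{KL} gave nearly optimal trade-offs between entanglement and communication, and connected efficient RSP to distillation from pure shared states. Table~\ref{tab} summarizes the bounds most relevant to us. The lower bounds in it do not settle the power of bound entanglement, which can have arbitrarily large Schmidt number.

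\begin{table}[t]
\centering
\begin{tabular}{|p{3.3cm}|p{3.4cm}|p{4.1cm}|}
\hline
States & Shared resource & Classical communication\\
\hline\hline
All pure states in dimension~$d$~\cite{BHLSW} & maximal entanglement & $(1+o(1))\log d$\\
\hline
All pure states in dimension~$d$~\cite{BHLSW} & Schmidt rank at most $d/2$, and randomness & $\Theta(d)$\\
\hline
Any finite set~\cite{BNR} & no restriction & about $\min_\sigma\max_x \mathrm D^{\Theta(\epsilon)}_{\max}(Q(x)\|\sigma)$\\
\hline
\end{tabular}
\caption{Earlier bounds for RSP with a small fixed error~$\epsilon>0$.}
\label{tab}
\end{table}

Bound entanglement is useful in several other settings. It can yield secret key~\cite{HHHO}, exhibit steering~\cite{Moroder}, and violate Bell inequalities~\cite{VB}. It raises the success probability in a three-party communication problem~\cite{EB} and in certain tasks with quantum messages~\cite{CT}. On the other hand, Kang, Jeon, and Oh~\cite{KJO} showed that it is insufficient for an exponential advantage in some learning problems. We ask how many bits it can save in RSP.

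\subsection{Our results}

The answer depends on whether the states to be prepared are pure. The terms used below are defined in Section~\ref{sec-prelim}. The cost of a protocol is the number of bits Alice sends, and error is measured in purified distance. States with positive partial transpose (PPT states) are undistillable.

Our main result is an exponential separation for mixed states.

\begin{theorem}\label{thm-mixed}
Fix~$\epsilon\in[0,1)$. For all sufficiently large~$n$, there is a function~$Q$ from $S=\{\pm1\}^n$ to states on at most~$n$ qubits with the following properties.
\begin{enumerate}
\item There is a one-way protocol for $\RSP(S,Q)$ that uses a PPT shared state, has zero error, and has cost~$O(\log n)$.
\item Consider any two-way LOCC protocol for $\RSP(S,Q)$ whose shared state is separable, or more generally has Schmidt number at most~$n^{1/5}$. If its average-case error under the uniform distribution is at most~$\epsilon$, its cost is at least~$n^{1/5}$.
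\end{enumerate}
For every fixed~$\delta\in(0,1)$, the same holds with~$n^{1-\delta}$ in place of~$n^{1/5}$ if the states~$Q(x)$ may have any finite dimension. The implied constant depends only on~$\epsilon$ and~$\delta$.
\end{theorem}

Alice can always send her $n$-bit input, so the last bound is close to the largest possible. The shared state depends on~$n$ and is designed together with~$Q$.

No such example exists for pure states.

\begin{theorem}\label{thm-pure}
Let~$S$ be any set, and let every~$Q(x)$ be pure. Suppose that $\RSP(S,Q)$ has a two-way LOCC protocol with an undistillable shared state, cost~$c$, and worst-case error~$\epsilon$. Then for every~$\gamma\in(0,1)$ it has a deterministic one-way protocol with no shared state, with
\[
\text{cost}\quad\Bigl\lceil\frac{c+1}{1-\gamma}\Bigr\rceil
\qquad\text{and worst-case error}\quad 2\bigl(1+\gamma^{-1/2}\bigr)\epsilon\enspace.
\]
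If~$\epsilon=0$, then~$Q$ takes at most~$2^c$ values, so cost~$c$ suffices.
\end{theorem}

Neither the dimension nor the size of~$S$ enters this bound. As a consequence, a state is distillable exactly when copies of it allow all pure states in dimension~$d$ to be prepared with~$o(d)$ bits and small fixed error (Corollary~\ref{cor-dichotomy}). We also show that for states of rank~$r$ the saving is at most a factor~$O(r)$, if a constant increase in error is allowed (Proposition~\ref{prop-rank}).

For Theorem~\ref{thm-mixed}, we build a shared state from a list of observables and a list of unit vectors. The state is PPT provided that any two observables that fail to commute are assigned orthogonal vectors. This is the condition behind the Lov\'asz theta function~\cite{Lovasz}. A separable state, in contrast, is limited by how many of the observables can have large expectation at once. We turn known gaps between the theta function and the independence number~\cite{KMS,Feige} into a gap between these two conditions. For Theorem~\ref{thm-pure}, we show that undistillability bounds the variance of a Gaussian matrix series associated with the protocol. This limits the number of well-separated pure states that Bob can output.

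\subsection{Organization}

Section~\ref{sec-prelim} sets up notation and gives a normal form for protocols. Section~\ref{sec-pure} treats pure states and Section~\ref{sec-mixed} treats mixed states. Section~\ref{sec-obs} derives some consequences and compares them with earlier results. The observables needed for the separation are constructed in Section~\ref{sec-systems}. Section~\ref{sec-concl} contains a summary and open questions.

\section{Preliminaries}\label{sec-prelim}

\subsection{Some basic notions}

All quantum systems are finite dimensional. We write~$\log$ for the binary logarithm and~$[m]$ for~$\{1,\dots,m\}$. The operator, trace, and Hilbert--Schmidt norms are $\|\cdot\|$, $\|\cdot\|_1$, and~$\|\cdot\|_2$. The fidelity of two states is $\rF(\rho,\sigma)=\|\sqrt\rho\sqrt\sigma\|_1$, and their \emph{purified distance} is $\rP(\rho,\sigma)=\sqrt{1-\rF(\rho,\sigma)^2}$. The trace distance $\frac12\|\rho-\sigma\|_1$ is at most~$\rP(\rho,\sigma)$. For pure states, $\|\rho-\sigma\|_2=\sqrt2\,\rP(\rho,\sigma)$.

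A bipartite state has \emph{Schmidt number} at most~$D$ if it is a mixture of pure states of Schmidt rank at most~$D$. The case~$D=1$ gives the separable states, which include shared randomness. A state is \emph{distillable} if an EPR pair can be obtained by LOCC, to any accuracy, from sufficiently many copies of it. If~$\rho$ is undistillable, so are its tensor powers, and so is any state obtained from it with positive probability by a local operation. We use two facts about this notion.

\begin{proposition}[\cite{HHH98,HH99}]\label{prop-reduction}
Every PPT state is undistillable. Every undistillable state~$\rho_{AB}$ satisfies the reduction criterion $\rho_{AB}\le\rho_A\otimes\id$.
\end{proposition}

\subsection{Probabilistic inequalities}

The first inequality follows by applying Ref.~\cite[Corollary~3.3]{Tropp} to one summand at a time, since $\E e^{gA}=e^{A^2/2}$ for a standard Gaussian~$g$.

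\begin{proposition}\label{prop-matrix}
For Hermitian matrices $K,A_1,\dots,A_N$ and independent standard Gaussians~$g_j$,
\[
\E\Tr\exp\Bigl(K+\sum_jg_jA_j\Bigr)\quad\le\quad\Tr\exp\Bigl(K+\tfrac12\sum_jA_j^2\Bigr)\enspace.
\]
\end{proposition}

\begin{proposition}[Sudakov; see {\cite[Section~7.4]{Vershynin}}]\label{prop-sudakov}
Let $v_1,\dots,v_N$ be points of a Euclidean space at pairwise distance at least~$\Delta$, and let~$g$ be a standard Gaussian vector. Then $\E\max_i\ip{v_i}{g}\ge C\Delta\sqrt{\log N}$ for a universal constant~$C>0$.
\end{proposition}

For~$x\in\{\pm1\}^n$, let~$x^{(a)}$ denote~$x$ with its $a$th coordinate negated.

\begin{proposition}[{\cite[Theorem~5.3]{BLM}}]\label{prop-cube}
Suppose that $f:\{\pm1\}^n\to\mathbb R$ satisfies $\sum_a(f(x)-f(x^{(a)}))^2\le v$ for all~$x$. Then for uniform~$x$ and any~$t>0$, we have $\Pr[f(x)>\E f+t]\le e^{-t^2/v}$.
\end{proposition}

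\subsection{LOCC protocols for remote state preparation}

We follow Ref.~\cite{BNR}. Let~$Q$ map a set~$S$ to states on a space~$\cH$. In a protocol for $\RSP(S,Q)$, Alice and Bob start with a state~$\rho_{AB}$ that does not depend on Alice's input~$x$. They exchange finitely many classical messages of predetermined lengths. Each message is the outcome of a local instrument, which may depend on the earlier messages and, for Alice, on~$x$. Finally Bob applies a channel, which may depend on the transcript, and outputs a state on~$\cH$. We denote this state, averaged over transcripts, by~$\sigma_x$.

The \emph{cost} is the number of bits sent by Alice. Bob's messages are free, which only strengthens our lower bounds. The protocol has \emph{worst-case error}~$\epsilon$ if $\rP(\sigma_x,Q(x))\le\epsilon$ for all~$x$. It has \emph{average-case error}~$\epsilon$ under a distribution on~$S$ if $\E_x\rF(\sigma_x,Q(x))\ge\sqrt{1-\epsilon^2}$. By concavity of~$\sqrt{1-t^2}$, the latter condition implies
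\begin{equation}\label{eq-avg}
\E_x\tfrac12\|\sigma_x-Q(x)\|_1\quad\le\quad\epsilon\enspace.
\end{equation}

The next lemma removes the interaction. Its trace bound is the same causality constraint that underlies Ref.~\cite[Theorem~1.2]{BNR} and Ref.~\cite[Theorem~7]{BHLSW}. In addition, we keep track of the kind of entanglement used.

\begin{lemma}\label{lem-normal}
For any protocol with shared state~$\rho$ and cost~$c$, there are a space~$R$, an operator~$\Omega\ge0$ on~$R\otimes\cH$ with $\Tr\Omega=2^c$, and operators $0\le M_x\le\id$ on~$R$, such that
\[
\sigma_x\quad=\quad\Tr_R\bigl[(M_x\otimes\id)\,\Omega\bigr]\qquad\text{for all }x\in S\enspace.
\]
If~$\rho$ is undistillable, then $\Omega\le\Omega_R\otimes\id$, where $\Omega_R=\Tr_\cH\Omega$. If~$\rho$ has Schmidt number at most~$D$, then so does~$2^{-c}\Omega$.
\end{lemma}

\begin{proof}
For a transcript~$z$, let~$\mathcal A_{x,z}$ and~$\cB_z$ be the compositions of the completely positive maps that Alice and Bob apply along~$z$, including Bob's final channel. Both are trace non-increasing, and~$\cB_z$ does not depend on~$x$. Let~$R$ consist of a transcript register together with~$A$, and put
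\[
\Omega=\sum_z\ketbra zz\otimes(\mathrm{id}\otimes\cB_z)(\rho)\enspace,\qquad
M_x=\sum_z\ketbra zz\otimes\mathcal A_{x,z}^*(\id)\enspace.
\]
This gives the stated expression for~$\sigma_x$. Suppose Bob follows the protocol while Alice sends uniformly random bits. The transcript is then~$z$ with probability $2^{-c}\Tr\cB_z(\rho_B)$. These probabilities sum to~$1$, so~$\Tr\Omega=2^c$.

Each nonzero block of~$\Omega$ is proportional to a state obtained from~$\rho$ by a local operation of Bob. Such operations preserve undistillability and do not increase Schmidt number. The remaining claims follow, the first by Proposition~\ref{prop-reduction}.
\end{proof}

\section{Communication complexity for pure states}\label{sec-pure}

\subsection{Preparation}

Let~$(G_j)$ be a basis of the Hermitian operators on~$\cH$ that is orthonormal in the Hilbert--Schmidt inner product. Let $G=\sum_jg_jG_j$, where the~$g_j$ are independent standard Gaussians. The following bound holds whether or not the target states are pure.

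\begin{lemma}\label{lem-gauss}
Consider a protocol with an undistillable shared state and cost~$c$. For every finite non-empty~$T\subseteq S$ and every~$t\ge0$,
\[
\E\max_{x\in T}\exp\bigl(\sqrt t\,\Tr(\sigma_xG)\bigr)\quad\le\quad2^ce^{t/2}\enspace.
\]
\end{lemma}

\begin{proof}
Take~$\Omega$ and~$M_x$ from Lemma~\ref{lem-normal}, and restrict~$R$ to the support of~$\Omega_R$. Define
\[
J=(\Omega_R^{-1/2}\otimes\id)\,\Omega\,(\Omega_R^{-1/2}\otimes\id)\enspace,\qquad
\xi_x=\Omega_R^{1/2}M_x\Omega_R^{1/2}\enspace.
\]
Then $0\le J\le\id$ and $\Tr_\cH J=\id$. Each~$\xi_x$ is a state with~$\xi_x\le\Omega_R$. Expand $J=\sum_jA_j\otimes G_j$ with~$A_j$ Hermitian. We have $\Tr(\sigma_xG_j)=\Tr(\xi_xA_j)$, and
\begin{equation}\label{eq-variance}
\sum_jA_j^2\quad=\quad\Tr_\cH J^2\quad\le\quad\Tr_\cH J\quad=\quad\id\enspace.
\end{equation}
This is the step that uses undistillability.

Put $W=\sqrt t\sum_jg_jA_j$. By the Gibbs variational principle, for each~$x$,
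\[
\ln\Tr e^{\ln\Omega_R+W}\quad\ge\quad\Tr(\xi_xW)+\Tr\xi_x(\ln\Omega_R-\ln\xi_x)
\quad\ge\quad\sqrt t\,\Tr(\sigma_xG)\enspace.
\]
The second inequality holds because~$\xi_x\le\Omega_R$ and the logarithm is operator monotone. The left side does not depend on~$x$. By Proposition~\ref{prop-matrix}, Eq.~\eqref{eq-variance}, and monotonicity of the trace exponential,
\[
\E\Tr e^{\ln\Omega_R+W}\quad\le\quad e^{t/2}\Tr\Omega_R\quad=\quad2^ce^{t/2}\enspace.\qedhere
\]
\end{proof}

\subsection{A lower bound}

We now bound the cost from below by the logarithm of a packing number. A maximal packing then serves as a codebook.

\begin{proof}[Proof of Theorem~\ref{thm-pure}]
Since~$Q(x)$ is pure, $\Tr(\sigma_xQ(x))\ge1-\epsilon^2$. Hence
\begin{equation}\label{eq-purity}
\|\sigma_x\|_2^2\ \ge\ 1-2\epsilon^2\qquad\text{and}\qquad\|\sigma_x-Q(x)\|_2\ \le\ \sqrt2\,\epsilon\enspace.
\end{equation}
Let $\epsilon'=2(1+\gamma^{-1/2})\epsilon$. Let~$T\subseteq S$ be a set of~$N\ge2$ inputs whose target states are at pairwise purified distance greater than~$\epsilon'$. For distinct~$x,y\in T$, the triangle inequality gives
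\begin{equation}\label{eq-sep}
\|\sigma_x-\sigma_y\|_2^2\quad>\quad2(\epsilon'-2\epsilon)^2\quad=\quad8\epsilon^2/\gamma\enspace.
\end{equation}

Consider the random variables
\[
L_x\quad=\quad\exp\bigl(\sqrt t\,\Tr(\sigma_xG)-t\|\sigma_x\|_2^2/2\bigr)\enspace.
\]
They satisfy $\E L_x=1$ and $\E\sqrt{L_xL_y}=\exp(-t\|\sigma_x-\sigma_y\|_2^2/8)$. For any non-negative numbers we have $\max_xL_x\ge\sum_xL_x-\sum_{\{x,y\}}\sqrt{L_xL_y}$, where the last sum is over unordered pairs of distinct indices. Taking expectations, and using Lemma~\ref{lem-gauss} and Eq.~\eqref{eq-purity}, we get
\begin{equation}\label{eq-pack}
N-\sum_{\{x,y\}}e^{-t\|\sigma_x-\sigma_y\|_2^2/8}\quad\le\quad\E\max_{x\in T}L_x\quad\le\quad2^ce^{t\epsilon^2}\enspace.
\end{equation}
If~$\epsilon=0$, we let~$t\to\infty$ and find~$N\le2^c$. Otherwise take $t=(\gamma\ln N)/\epsilon^2$. By Eq.~\eqref{eq-sep}, each term of the sum in Eq.~\eqref{eq-pack} is at most~$1/N$. So $N/2\le2^cN^\gamma$, that is,
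\begin{equation}\label{eq-net}
(1-\gamma)\log N\quad\le\quad c+1\enspace.
\end{equation}

Since the sizes of separated sets are bounded, there is a maximal such set~$T$. Given~$x$, Alice names some~$y\in T$ with $\rP(Q(x),Q(y))\le\epsilon'$, and Bob prepares~$Q(y)$. This protocol has the stated cost and error.
\end{proof}

\section{Communication complexity for mixed states}\label{sec-mixed}

We first prove an upper and a lower bound for a general class of ensembles, and then choose the parameters.

\begin{definition}
Let~$\eta>0$. An \emph{$(m,\eta)$-system} on~$\mathbb C^d$ consists of Hermitian unitaries $\Phi_1,\dots,\Phi_m$, unitaries $Z_1,\dots,Z_m$, and real unit vectors $u_0,u_1,\dots,u_m$, such that for all~$a,b\in[m]$:
\begin{enumerate}
\item[(S1)] $Z_a$ anticommutes with~$\Phi_a$, and commutes with~$\Phi_b$ if~$b\ne a$;
\item[(S2)] $\ip{u_0}{u_a}=\eta$;
\item[(S3)] $\Phi_a$ and~$\Phi_b$ commute whenever $\ip{u_a}{u_b}\ne0$.
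\end{enumerate}
Its \emph{commutation index} is
\[
\beta\quad=\quad\max_{h}\Bigl\|\sum_ah_a\Phi_a\Bigr\|^2\quad=\quad\max_\phi\sum_a\bra\phi\Phi_a\ket\phi^2\enspace,
\]
where~$h\in\mathbb R^m$ and~$\phi\in\mathbb C^d$ range over unit vectors.
\end{definition}

We have $1\le\beta\le m$. Up to normalization, this quantity and its relation to the theta function appear in Refs.~\cite{HO,XSW,ACKK}. By~(S1), a product of the~$\Phi_a$ has trace zero unless every index occurs in it an even number of times.

Fix a system. Put $\Phi_0=\id$ and $w_0=1/\sqrt2$, and put $w_a=1/\sqrt{2m}$ for~$a\in[m]$. The shared state, on $\mathbb C^{m+1}\otimes\mathbb C^d$, is
\begin{equation}\label{eq-rho}
\rho\quad=\quad\frac1d\sum_{a,b=0}^mw_aw_b\ip{u_a}{u_b}\;\ketbra ab\otimes\Phi_a\Phi_b\enspace.
\end{equation}
For~$x\in\{\pm1\}^m$, with the convention~$x_0=1$, define
\begin{equation}\label{eq-tau}
\tau(x)\quad=\quad\frac1d\sum_{a,b=0}^mw_aw_b\ip{u_a}{u_b}\;x_ax_b\,\Phi_a\Phi_b\enspace.
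\end{equation}
The target states consist of~$s$ blocks with independent inputs:
\[
S_s=(\{\pm1\}^m)^s\enspace,\qquad Q_s(x^1,\dots,x^s)=\tau(x^1)\otimes\dots\otimes\tau(x^s)\enspace.
\]

\subsection{An upper bound}

\begin{lemma}\label{lem-ppt}
The operator~$\rho$ is a PPT state, and every~$\tau(x)$ is a state.
\end{lemma}

\begin{proof}
Let~$K$ be the Gram matrix of the vectors~$w_au_a$. It is positive semidefinite and has trace~$1$. With the unitary $V=\sum_a\ketbra aa\otimes\Phi_a$, we have $\rho=V(K\otimes\id/d)V^*$, so~$\rho$ is a state. Transposing the first register replaces~$\Phi_a\Phi_b$ by~$\Phi_b\Phi_a$ in Eq.~\eqref{eq-rho}. By~(S3), these operators agree whenever their coefficient is nonzero. Thus~$\rho$ equals its own partial transpose.

With $\ket v=\sum_ax_a\ket a$, we have $\tau(x)=(\bra v\otimes\id)\rho(\ket v\otimes\id)\ge0$. Only the terms with~$a=b$ contribute to its trace, which is therefore~$1$.
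\end{proof}

The protocol is the familiar one for states that differ only in their phases~\cite{Lo}. Condition~(S1) allows Bob to make the correction on his part of~$\rho$.

\begin{theorem}\label{thm-ub}
There is a one-way protocol for $\RSP(S_s,Q_s)$ with the PPT shared state~$\rho^{\otimes s}$, zero error, and cost~$s\lceil\log(m+1)\rceil$.
\end{theorem}

\begin{proof}
It suffices to treat one block. Let $\ell=\lceil\log(m+1)\rceil$, and identify $0,\dots,m$ with their $\ell$-bit expansions, so that Alice holds~$\ell$ qubits.
\begin{enumerate}
\item Alice applies $\ket a\mapsto x_a\ket a$, followed by a Hadamard gate on each qubit. She measures in the standard basis and sends the outcome~$k\in\{0,1\}^\ell$.
\item Bob applies~$Z_a$ for each~$a\in[m]$ such that~$k\cdot a$ is odd.
\end{enumerate}
After the first step, Bob's unnormalized state is~$2^{-\ell}\tau(y)$, where $y_a=(-1)^{k\cdot a}x_a$. Note that~$y_0=1$. By~(S1), the second step turns~$\tau(y)$ into~$\tau(x)$.
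\end{proof}

\subsection{A lower bound}

We test each block with the observable
\[
T(x)=\sin\Phi(x)\enspace,\qquad\text{where}\quad\Phi(x)=\frac1{\sqrt m}\sum_{a=1}^mx_a\Phi_a\enspace.
\]
It satisfies $\|T(x)\|\le1$ and $T(-x)=-T(x)$. We show that it is biased on~$\tau(x)$, whereas its expectation in any fixed state varies slowly with~$x$. The commutation index has been used in a similar way to prove concentration for random Hamiltonians~\cite{ACKK}.

\begin{lemma}\label{lem-bias}
For every~$x$, we have $\Tr(\tau(x)T(x))\ge\eta/2$.
\end{lemma}

\begin{proof}
Conjugation by $Z_1\cdots Z_m$ negates~$T(x)$. It fixes all terms of Eq.~\eqref{eq-tau} except those in which exactly one of~$a,b$ is~$0$. Only the latter terms can contribute, and they sum to~$\eta\Phi(x)/d$.

We have $\Tr\Phi(x)^2=d$. At most~$3m^2$ quadruples of indices contain each index an even number of times, so $\Tr\Phi(x)^4\le3d$. Since $t\sin t\ge t^2-t^4/6$ for all real~$t$,
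\[
\Tr(\tau(x)T(x))\quad=\quad\frac\eta d\Tr\bigl(\Phi(x)\sin\Phi(x)\bigr)\quad\ge\quad\frac\eta2\enspace.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem-grad}
Let~$Y\ge0$ have trace at most~$1$, and let $f(x)=\Tr(YT(x))$. For every~$x$,
\[
\sum_{a=1}^m\bigl(f(x)-f(x^{(a)})\bigr)^2\quad\le\quad\frac{16\beta}m\enspace.
\]
\end{lemma}

\begin{proof}
By convexity we may take~$Y=\ketbra\phi\phi$ for a unit vector~$\phi$. For Hermitian~$H$ and~$\Delta$, the Duhamel formula gives
\[
\Bigl\|e^{i(H+\Delta)}-e^{iH}-i\int_0^1e^{itH}\Delta e^{i(1-t)H}\,dt\Bigr\|\quad\le\quad\tfrac12\|\Delta\|^2\enspace.
\]
Apply this with $H=\Phi(x)$ and $\Delta=-2x_a\Phi_a/\sqrt m$, and take the imaginary part of the expectation in~$\phi$. We obtain
\[
\bigl|f(x^{(a)})-f(x)\bigr|\quad\le\quad\frac2{\sqrt m}\int_0^1\bigl|\operatorname{Re}\bra{\xi_t}\Phi_a\ket{\zeta_t}\bigr|\,dt+\frac2m\enspace,
\]
where the unit vectors $\xi_t=e^{-itH}\phi$ and $\zeta_t=e^{i(1-t)H}\phi$ do not depend on~$a$. By the definition of~$\beta$, the vector $(\operatorname{Re}\bra{\xi_t}\Phi_a\ket{\zeta_t})_a$ has Euclidean norm at most~$\sqrt\beta$. The vector of differences therefore has norm at most $2\sqrt{\beta/m}+2/\sqrt m\le4\sqrt{\beta/m}$.
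\end{proof}

\begin{theorem}\label{thm-lb}
Let $\epsilon\in[0,1)$, $\kappa=(1-\epsilon)/6$, and $s\ge32\eta^{-2}\ln(1/\kappa)$. Suppose that a protocol for $\RSP(S_s,Q_s)$ has cost~$c$, a shared state of Schmidt number at most~$D$, and average-case error~$\epsilon$ under the uniform distribution. Then
\[
c+7D\quad\ge\quad\frac{\kappa^2m}{4s\beta}-\log\frac1\kappa\enspace.
\]
\end{theorem}

\begin{proof}
Given $x=(x^1,\dots,x^s)$, consider the following test. Measure the $i$th block with the operators $(\id\pm T(x^i))/2$, obtaining~$o_i=\pm1$. Accept if $\sum_io_i\ge s\eta/4$. Let~$E_x$ be the accepting operator. By Lemma~\ref{lem-bias} and the Hoeffding inequality, the test rejects~$Q_s(x)$ with probability at most $e^{-s\eta^2/32}\le\kappa$. Eq.~\eqref{eq-avg} then gives
\begin{equation}\label{eq-accept}
\E_x\Tr(E_x\sigma_x)\quad\ge\quad1-\kappa-\epsilon\quad=\quad5\kappa\enspace.
\end{equation}

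\emph{A fixed state.} Fix a unit vector~$\phi\in(\mathbb C^d)^{\otimes s}$, possibly entangled across the blocks, and let $F(x)=\bra\phi E_x\ket\phi$. The inputs~$x^i$ are independent and $\E T(x^i)=0$. Averaged over~$x$, the outcomes~$o_i$ are therefore independent uniform signs. Hence~$\E F\le\kappa$, again by the Hoeffding inequality.

Now fix the inputs of all blocks except the $i$th. Let~$E_\pm$ be the accepting operators on the other blocks when~$o_i=\pm1$, so that $0\le E_+-E_-\le\id$. As a function of~$x^i$, the value~$F(x)$ is a constant plus $\frac12\Tr(YT(x^i))$. Here~$Y$ is the partial trace of $(\id\otimes(E_+-E_-))\ketbra\phi\phi$ over the other blocks, which is positive semidefinite with trace at most~$1$. By Lemma~\ref{lem-grad}, we may apply Proposition~\ref{prop-cube} to~$F$ with~$v=4s\beta/m$. Thus
\[
\Pr_x[F(x)>2\kappa]\quad\le\quad q\enspace,\qquad\text{where}\quad q=\exp\Bigl(-\frac{\kappa^2m}{4s\beta}\Bigr)\enspace.
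\]

\emph{A fixed subspace.} Let~$\Pi$ be a projector of rank at most~$D$. The unit sphere of its range has a $\frac14$-net with at most $9^{2D}\le2^{7D}$ points. The norm~$\|\Pi E_x\Pi\|$ is at most twice the maximum of $\bra\phi E_x\ket\phi$ over this net (see Ref.~\cite[Sections~4.2 and~4.4]{Vershynin}). A union bound gives
\begin{equation}\label{eq-subspace}
\Pr_x\bigl[\|\Pi E_x\Pi\|>4\kappa\bigr]\quad\le\quad2^{7D}q\enspace.
\end{equation}

\emph{The protocol.} By Lemma~\ref{lem-normal}, we have $\Omega=\sum_j\mu_j\ketbra{\omega_j}{\omega_j}$, where $\sum_j\mu_j=2^c$ and the~$\omega_j$ are unit vectors of Schmidt rank at most~$D$. So $\sigma_x=\sum_j\sigma_{x,j}$, where $\sigma_{x,j}\ge0$ has trace at most~$\mu_j$. Moreover, $\sigma_{x,j}$ is supported on the range of a projector~$\Pi_j$ of rank at most~$D$ that does not depend on~$x$. Since~$\Tr\sigma_x=1$,
\[
\Tr(E_x\sigma_x)\quad\le\quad4\kappa+\sum_{j\,:\,\|\Pi_jE_x\Pi_j\|>4\kappa}\mu_j\enspace.
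\]
Averaging over~$x$ and using Eqs.~\eqref{eq-accept} and~\eqref{eq-subspace}, we get $\kappa\le2^{c+7D}q$. The theorem follows on taking logarithms.
\end{proof}

\subsection{The separation}

It remains to find systems in which~$\eta$ is bounded below by a constant and~$\beta$ is polynomially smaller than~$m$. We prove the following in Section~\ref{sec-systems}.

\begin{theorem}\label{thm-systems}
For every~$\nu\in(0,1)$ there is an~$\eta_0>0$ such that, for all sufficiently large~$m$, there are $(m,\eta)$-systems with~$\eta\ge\eta_0$ of each of the following kinds:
\begin{enumerate}
\item on~$m$ qubits, with $\beta\le5m^{(3+\nu)/4}$;
\item on some finite-dimensional space, with $\beta\le36m^\nu$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm-mixed}]
Take $\nu=1/10$, $s=\lceil32\eta_0^{-2}\ln(6/(1-\epsilon))\rceil$, and $m=\lfloor n/s\rfloor$. Use a system of the first kind, and let~$Q$ apply~$Q_s$ to the first~$sm$ bits of the input. Its values are states on~$sm\le n$ qubits. Theorem~\ref{thm-ub} gives the first claim.

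For the second claim, fix the unused input bits so that the average-case error is still at most~$\epsilon$. Since $m/\beta\ge m^{9/40}/5$, Theorem~\ref{thm-lb} gives $c+7D=\Omega(n^{9/40})$. For large~$n$ this exceeds~$8n^{1/5}$, so~$D\le n^{1/5}$ implies~$c\ge n^{1/5}$.

For the last claim, take~$\nu=\delta/2$ and a system of the second kind. The same argument gives $c+7D=\Omega(n^{1-\delta/2})$.
\end{proof}

\section{Some observations}\label{sec-obs}

\subsection{A comparison with previous works}

The $\Omega(d)$ bound of Bennett \emph{et al.}~\cite{BHLSW} applies when the shared state has too small a Schmidt rank. Theorem~\ref{thm-pure} extends it to any amount of bound entanglement. It thereby identifies the states whose copies are useful for preparing all pure states.

\begin{corollary}\label{cor-dichotomy}
Fix a bipartite state~$\rho$ and~$\epsilon\in(0,1/6)$. Let~$c(d)$ be the least cost of preparing all pure states in dimension~$d$ with worst-case error~$\epsilon$, using any number of copies of~$\rho$. If~$\rho$ is distillable, then $c(d)=O(\log d)$. Otherwise
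\[
c(d)\quad\ge\quad\frac32(d-1)\log\frac1{6\epsilon}-1\enspace.
\]
\end{corollary}

\begin{proof}
If~$\rho$ is distillable, a constant number of copies and bits yield a pair of qubits with fidelity~$0.99$ to an EPR pair. The hashing protocol~\cite{BDSW} turns~$O(\log d)$ such pairs into~$\lceil\log d\rceil$ EPR pairs, within error~$\epsilon$, using~$O(\log d)$ bits from Alice. She then teleports the state.

If~$\rho$ is undistillable, take~$\gamma=1/4$ in the proof of Theorem~\ref{thm-pure}. The balls of radius~$6\epsilon$ about the states of a maximal separated set cover all pure states. Each ball has Haar measure~$(6\epsilon)^{2(d-1)}$, so the bound follows from Eq.~\eqref{eq-net}.
\end{proof}

We can also compare Theorem~\ref{thm-mixed} with the cost under unrestricted entanglement. The operators~$\id$, $\Phi_a$, and~$\Phi_a\Phi_b$ with~$a<b$ are orthogonal. Eq.~\eqref{eq-tau} therefore gives $d\Tr\tau(x)^2\le1+\eta^2+\frac12$, and so
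\begin{equation}\label{eq-l2}
d^s\Tr Q_s(x)^2\quad\le\quad3^s\enspace.
\end{equation}
The eigenvalues of~$Q_s(x)$ above~$\lambda/d^s$ thus have total weight at most~$3^s/\lambda$. Deleting them bounds the smooth max-relative entropy of~$Q_s(x)$, with respect to the maximally mixed state, independently of~$m$. By Ref.~\cite[Theorem~1.1]{BNR}, a constant number of bits then suffices for any fixed positive error. For the families in Theorem~\ref{thm-mixed}, bound entanglement comes within~$O(\log n)$ bits of this cost, while shared randomness is polynomially far from it.

\subsection{States of low rank}

A large saving requires target states of large rank.

\begin{proposition}\label{prop-rank}
Suppose that every~$Q(x)$ has rank at most~$r$, and that $\RSP(S,Q)$ has a protocol with an undistillable shared state, cost~$c$, and worst-case error~$\epsilon$. For every~$\delta\in(0,1)$, there is a deterministic one-way protocol with no shared state and cost~$O(rc/\delta^2)$, whose output is within trace distance~$2\epsilon+\delta$ of~$Q(x)$ for all~$x$.
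\end{proposition}

\begin{proof}
Take~$N$ inputs whose targets are at pairwise trace distance greater than~$2\epsilon+\delta$. For two of them, let~$\Pi$ project onto the positive part of~$Q(x)-Q(y)$. This projector has rank at most~$r$, and $\Tr\Pi(\sigma_x-\sigma_y)>\delta$. So $\|\sigma_x-\sigma_y\|_2>\delta/\sqrt r$.

Applying the Jensen inequality to Lemma~\ref{lem-gauss} and optimizing over~$t$ gives $\E\max_x\Tr(\sigma_xG)\le\sqrt{2c\ln2}$. By Proposition~\ref{prop-sudakov}, $\log N=O(rc/\delta^2)$. A maximal separated set is again a codebook.
\end{proof}

\section{On observables with small commutation index}\label{sec-systems}

Here we prove Theorem~\ref{thm-systems}. We choose the vectors first, so that many pairs of them are orthogonal. We then choose observables that fail to commute only on such pairs.

\subsection{Preparation}

The \emph{orthogonality graph} of $u_1,\dots,u_m$ has vertex set~$[m]$ and an edge~$\{a,b\}$ whenever $\ip{u_a}{u_b}=0$. The construction below combines known ideas: forbidden intersections, as used for the theta function in Ref.~\cite{KMS}, and randomized products~\cite{Feige,AS}. We give the details because we need exact orthogonality together with a constant overlap with~$u_0$.

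\begin{theorem}[Frankl and Wilson~\cite{FW}]\label{thm-FW}
Let~$p$ be a prime and~$N\ge3p-2$. A family of $(2p-1)$-element subsets of~$[N]$, no two of which meet in exactly~$p-1$ points, has at most~$\binom N{p-1}$ members.
\end{theorem}

\begin{lemma}\label{lem-vectors}
For every~$\nu\in(0,1)$ there is an~$\eta_0>0$ with the following property. For all large~$m$, there are real unit vectors $u_0,\dots,u_m$ that satisfy~(S2) for some~$\eta\ge\eta_0$, such that the orthogonality graph of $u_1,\dots,u_m$ has independence number at most~$m^\nu$.
\end{lemma}

\begin{proof}
Let~$p$ be an odd prime. Put $\ell=p-1$, $k=2\ell+1$, and $N=7\ell/2$. Let $t=(k-\sqrt{k^2-N\ell})/N$, so that $Nt^2-2kt+\ell=0$. For each $k$-subset~$A$ of~$[N]$, with indicator vector~$\mathbf 1_A$, define
\[
v_A=\frac{\mathbf 1_A-t\,\mathbf 1_{[N]}}{\sqrt p}\enspace,\qquad\text{and let}\quad v_0=\frac{\mathbf 1_{[N]}}{\sqrt N}\enspace.
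\]
Then $\ip{v_A}{v_B}=(|A\cap B|-\ell)/p$. In particular, these are unit vectors. Their overlap with~$v_0$ is positive and independent of~$A$, and
\[
\ip{v_0}{v_A}^2\quad=\quad\frac{k^2-N\ell}{Np}\quad=\quad\frac{\ell^2+8\ell+2}{7\ell(\ell+1)}\quad\ge\quad\frac17\enspace.
\]
There are $M=\binom Nk\le2^N$ vectors~$v_A$. Call a set of them \emph{independent} if it contains no orthogonal pair. The binary entropies of~$4/7$ and~$2/7$ differ by more than~$0.12$. By Theorem~\ref{thm-FW}, for large~$p$ an independent set therefore contains at most a fraction~$2^{-N/10}$ of the vectors.

Let $r=\lceil25/\nu\rceil$. For large~$m$, Bertrand's postulate lets us choose~$p$ such that $10\log m\le rN\le21\log m$. Sample~$m$ tuples $(A_1,\dots,A_r)$ independently and uniformly. Let~$u_a$ be $v_{A_1}\otimes\dots\otimes v_{A_r}$ for the $a$th tuple, and let~$u_0=v_0^{\otimes r}$. Then~(S2) holds with $\eta\ge\eta_0=7^{-r/2}$.

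If some of the~$u_a$ are pairwise non-orthogonal, their tuples lie in a product of~$r$ independent sets. There are at most~$2^{rM}$ such products, and each contains at most a fraction $2^{-rN/10}\le1/m$ of all tuples. Put~$j=rM$. The probability that a given product contains~$j$ or more of the samples is at most $\binom mjm^{-j}\le1/j!<2^{-j}$. For some choice of the samples, the independence number is thus less than $rM\le rm^{21/r}$. This is at most~$m^\nu$ for large~$m$.
\end{proof}

Fix these vectors. Let~$\mathcal G$ be their orthogonality graph and let~$\alpha\le m^\nu$ be its independence number. The two parts of Theorem~\ref{thm-systems} follow from Lemmas~\ref{lem-pauli} and~\ref{lem-artin}, respectively.

\subsection{Pauli observables}

We choose commutation signs at random, a device due to Speicher~\cite{Speicher}.

\begin{lemma}\label{lem-pauli}
There are Pauli operators on~$m$ qubits that satisfy~(S1) and~(S3) and have $\beta\le5m^{3/4}\alpha^{1/4}$.
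\end{lemma}

\begin{proof}
Assign an independent uniform sign~$s_{ab}$ to each edge of~$\mathcal G$, and the sign~$+1$ to every other pair. Writing~$X_a,Z_a$ for the Pauli operators on qubit~$a$, define
\[
\Phi_a\quad=\quad X_a\prod_{b<a\,:\,s_{ab}=-1}Z_b\enspace.
\]
Then $\Phi_a\Phi_b=s_{ab}\Phi_b\Phi_a$, and~(S1) and~(S3) hold. We also have
\begin{equation}\label{eq-beta1}
\beta\quad\le\quad\max_\phi\sum_a|\bra\phi\Phi_a\ket\phi|\quad\le\quad\max_{x\in\{\pm1\}^m}\Bigl\|\sum_ax_a\Phi_a\Bigr\|\enspace.
\end{equation}

Let $t=\lfloor\sqrt{m\alpha}\rfloor$, so that $t\ge\alpha$ and $t\ge\sqrt{m\alpha}/2$. For a word $\mathbf a\in[m]^t$, reordering the factors of $\Phi_{a_1}\cdots\Phi_{a_t}$ by a permutation~$\pi$ multiplies the product by
\[
\chi(\mathbf a,\pi)\quad=\quad\prod_{\{a,b\}\in\mathcal G}s_{ab}^{\,n_{ab}(\pi)}\enspace.
\]
Here~$n_{ab}(\pi)$ counts the pairs of positions that carry the letters~$a,b$ and whose order~$\pi$ reverses. Let $\chi(\mathbf a)=\E_\pi\chi(\mathbf a,\pi)$ for a uniform permutation~$\pi$. Expand the $t$th power of~$\sum_ax_a\Phi_a$ and average each term over its reorderings. For all~$x\in\{\pm1\}^m$ at once, this gives
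\begin{equation}\label{eq-power}
\Bigl\|\sum_ax_a\Phi_a\Bigr\|^t\quad\le\quad m^t\,\E_{\mathbf a}|\chi(\mathbf a)|\enspace,
\end{equation}
where~$\mathbf a$ is uniform.

Fix~$\mathbf a$, and suppose that~$j$ letters occur in it exactly once. The expectation of $\chi(\mathbf a,\pi)\chi(\mathbf a,\pi')$ over the signs is~$0$ or~$1$. It is~$0$ unless~$\pi$ and~$\pi'$ induce the same orientation on every edge of~$\mathcal G$ among those~$j$ letters. Given~$\pi$, at most~$\alpha^j$ orderings of the~$j$ letters induce its orientation. Indeed, at each step the next letter must have no incoming edge from a letter not yet listed, and such letters form an independent set. Hence
\[
\E_s\chi(\mathbf a)^2\quad\le\quad\frac{\alpha^j}{j!}\quad\le\quad e^t\Bigl(\frac\alpha t\Bigr)^j\enspace.
\]

Let~$L$ be the number of positions of~$\mathbf a$ whose letter has appeared at an earlier position. Then~$j\ge t-2L$. Each position has this property with probability at most~$t/m$, conditioned on the earlier letters. So $\E_{\mathbf a}(t/\alpha)^L\le(1+t^2/(m\alpha))^t\le2^t$. Using the Cauchy--Schwarz inequality and~$\alpha\le t$, we conclude that
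\[
\E_s\E_{\mathbf a}|\chi(\mathbf a)|\quad\le\quad\Bigl(\frac{e\alpha}t\Bigr)^{t/2}\E_{\mathbf a}\Bigl(\frac t\alpha\Bigr)^L\quad\le\quad\Bigl(\frac{4e\alpha}t\Bigr)^{t/2}\enspace.
\]
Fix signs that achieve this bound. By Eqs.~\eqref{eq-beta1} and~\eqref{eq-power},
\[
\beta\quad\le\quad m\sqrt{4e\alpha/t}\quad\le\quad\sqrt{8e}\;m^{3/4}\alpha^{1/4}\quad\le\quad5m^{3/4}\alpha^{1/4}\enspace.\qedhere
\]
\end{proof}

\subsection{The extension to larger dimensions}

Any system with graph~$\mathcal G$ has~$\beta\ge\alpha$, since the observables in an independent set have a common eigenvector. In larger dimensions this bound can be attained up to a constant factor.

Let~$\Gamma$ be the \emph{right-angled Artin group} with generators $g_1,\dots,g_m$ and relations $g_ag_b=g_bg_a$ for the pairs~$\{a,b\}$ that are not edges of~$\mathcal G$. Let~$\lambda$ be its left regular representation on~$\ell^2(\Gamma)$. Any two shortest words for an element of~$\Gamma$ are related by exchanges of consecutive commuting letters~\cite{HM}. We use the following result to pass to finite dimensions.

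\begin{theorem}[Magee and Thomas~\cite{MT}]\label{thm-MT}
Every finitely generated right-angled Artin group~$\Gamma$ has a sequence of finite-dimensional unitary representations~$\pi_i$ such that $\limsup_i\|\pi_i(z)\|\le\|\lambda(z)\|$ for every~$z\in\mathbb C[\Gamma]$.
\end{theorem}

\begin{lemma}\label{lem-artin}
There are operators on a finite-dimensional space that satisfy~(S1) and~(S3) and have~$\beta\le36\alpha$.
\end{lemma}

\begin{proof}
We start with a Khintchine inequality of a known type (see Ref.~\cite{OSTY}). Let~$P_a^\pm$ project onto the span of the group elements that have a shortest word beginning with~$g_a^{\pm1}$. The indices with which the shortest words of a given element can begin form an independent set. Thus $\sum_aP_a^+\le\alpha\id$ and $\sum_aP_a^-\le\alpha\id$.

All relations have even length, so multiplying by~$g_a$ changes the word length by exactly one. If an element~$g$ has no shortest word beginning with~$g_a^{-1}$, then~$g_ag$ has one beginning with~$g_a$. It follows that
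\[
\lambda(g_a)\quad=\quad P_a^+\lambda(g_a)(\id-P_a^-)+\lambda(g_a)P_a^-\enspace.
\]
For unit vectors~$\xi,\zeta$, we get $|\bra\xi\lambda(g_a)\ket\zeta|\le\|P_a^+\xi\|+\|P_a^-\zeta\|$. By the Cauchy--Schwarz inequality, $\|\sum_ah_a\lambda(g_a)\|\le2\sqrt\alpha$ for every unit vector~$h\in\mathbb R^m$.

In any unitary representation, this norm is a $\sqrt m$-Lipschitz function of~$h$. Apply Theorem~\ref{thm-MT} at the points of a sufficiently fine finite net of the unit sphere. We obtain unitary matrices~$U_a$ that satisfy the relations of~$\Gamma$, with $\|\sum_ah_aU_a\|\le3\sqrt\alpha$ for all real unit vectors~$h$.

Adjoin~$m$ qubits with Pauli operators $X_a,Y_a,Z_a$, and define
\[
\Phi_a\quad=\quad X_a\otimes\frac{U_a+U_a^*}2+Y_a\otimes\frac{U_a-U_a^*}{2i}\enspace.
\]
These are Hermitian unitaries, and together with~$Z_a\otimes\id$ they satisfy~(S1) and~(S3). The operators~$X_a$ are simultaneously diagonalizable with eigenvalues~$\pm1$. So the part of~$\sum_ah_a\Phi_a$ that involves them has norm at most~$3\sqrt\alpha$. The same holds for the part that involves the~$Y_a$. Hence~$\beta\le36\alpha$.
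\end{proof}

\section{Conclusion}\label{sec-concl}

We have determined two limits on the use of bound entanglement in remote state preparation.
\begin{itemize}
\item For mixed states, it can reduce the cost from nearly the length of the input to its logarithm, even when the protocol using it must be exact.
\item For pure states, it saves at most a constant factor, up to a constant factor in the error. For exact protocols it saves nothing.
\end{itemize}

The constants in Theorem~\ref{thm-mixed} are very large, and we have not tried to reduce them. The shared state also grows with the input. It would be interesting to know whether many copies of one fixed bound entangled state can give a similar saving.

Our separation concerns a task with quantum output, and it does not yield one for Boolean functions. By Eq.~\eqref{eq-l2}, the probability of any measurement outcome on our states is an inner product of two vectors of bounded norm. With shared randomness, such a number can be estimated to constant accuracy using a constant number of bits~\cite{KNR}. We leave open whether bound entanglement can exponentially reduce the classical communication needed to compute a function.

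\end{document}
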